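\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\aff}{aff}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\L}{\mathcal{L}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\dimH}{\dim_{\mathrm{H}}}
\newcommand{\IND}{\mathrm{IND}}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{alemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{axiom}{Axiom}
\newtheorem{example}{Example}

\title{How Much Independence Does Expected Utility Need Without Continuity?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
For weak preferences over lotteries on finitely many (at least three) prizes, Bauch derives expected utility from Independence and a finite set of indifferent lotteries spanning a hyperplane. I determine when this theorem survives if Independence is imposed only for a Borel set of pairs of a mixing weight and a common lottery. It does so if and only if the common lotteries affinely span the simplex and some Cartesian power of the set of weights has positive Hausdorff dimension. In that case the restricted axiom already implies the full one. For unrestricted common lotteries and arbitrary sets of weights, I also give exact algebraic conditions under which Bauch's axiom, Solvability and the Archimedean axiom each yield expected utility.
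\end{abstract}

\section{Introduction}
Expected utility rests on an independence axiom and a continuity axiom, and strength in one can make up for weakness in the other. Under Mixture Continuity, \citet{herstein1953} need independence only for even-chance mixtures. At the other end, \citet{bauch2024} keeps all of Independence and replaces continuity by Indifferent Points, which asks for $n$ affinely independent indifferent lotteries when there are $n+1$ prizes. I ask how much of Independence the latter theorem can do without.

Independence says that the ranking of two lotteries is unchanged when both are mixed, with weight $\alpha$, with a common lottery $r$. Suppose that this is required only for the pairs $(\alpha,r)$ in a Borel set. I show that Indifferent Points still yields expected utility exactly if the common lotteries affinely span the simplex and some Cartesian power of the set of weights has positive Hausdorff dimension. Thus no countable set of weights suffices and some uncountable compact sets fail, while some compact sets of dimension zero succeed. Whenever the restricted axiom suffices, it implies full Independence on its own. In this sense Bauch's theorem is optimal. When the weights fail the dimension condition, it does not help to add monotonicity or countably many further comparisons that agree with a non-constant expected utility.

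With the common lottery unrestricted, I also treat arbitrary sets of weights and compare Indifferent Points with Solvability and the Archimedean axiom. The comparison shows what is lost in passing to a finite axiom. For monotone preferences, Solvability needs independence at a single weight, whereas Indifferent Points needs a continuum of weights.

The closest earlier work is \citet{ozbek2024}, who proves one expected utility theorem with varying weights and a weak continuity axiom, and another with the weight fixed at $1/2$ and a strong continuity axiom, along with examples on their tightness. \citet{meng2024} use mixtures with the best and the worst prize only, together with continuity, monotonicity and a separability condition. These papers study particular axiom systems, whereas I characterize all restrictions of the above form that work. The view of Independence as invariance under a family of maps is also taken by \citet{caradonna2024}. That admissible weights are closed under algebraic operations is familiar from functional equations, where one obtains subfields of $\R$ \citep{ratz1976,kuhn1984}. For orderings, subtraction is unavailable. I therefore need a subtraction-free form of the theorem of \citet{edgar2003} that a proper Borel subring of $\R$ has dimension zero, and I borrow their idea of projecting a Cartesian power to prove it.

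Section \ref{sec:framework} introduces the restricted axiom and states the main theorem. Section \ref{sec:relation} turns to the other continuity axioms. Proofs are collected in the appendix.

\section{Framework and Analysis}\label{sec:framework}
There are $n+1$ prizes $x_0,\ldots,x_n$, with $n\geq 2$. A lottery $p$ is identified with the vector $(p_1,\ldots,p_n)$ of the probabilities of $x_1,\ldots,x_n$, so that the set $\L$ of lotteries is a simplex with non-empty interior in $\R^n$. A \emph{weak preference} is a complete and transitive relation $\succeq$ on $\L$, with indifference $\sim$ and strict part $\succ$. It is an \emph{expected utility} preference if it is represented by an affine function $U\colon\L\to\R$.

\begin{axiom}[Indifferent Points, IP]
Some indifference class contains $n$ affinely independent lotteries.
\end{axiom}

The next axiom has a set $W\subseteq(0,1)\times\L$ as a parameter.

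\begin{axiom}[Independence on $W$, $\IND(W)$]
For all $(\alpha,r)\in W$ and all $p,q\in\L$,
\[
p\succeq q\iff \alpha p+(1-\alpha)r\succeq\alpha q+(1-\alpha)r .
\]
\end{axiom}

Write $A_W\subseteq(0,1)$ and $C_W\subseteq\L$ for the projections of $W$, that is, for the weights and the common lotteries that occur in it. For $A\subseteq(0,1)$, I abbreviate $\IND(A\times\L)$ to $\IND(A)$. The usual Independence axiom, IND, is the case $A=(0,1)$. By \citet[Theorem 1]{bauch2024}, a weak preference is an expected utility preference if and only if it satisfies IND and IP.

Let $\dimH$ denote Hausdorff dimension. Call $A\subseteq\R$ \emph{thick} if the Cartesian power $A^k\subseteq\R^k$ has $\dimH A^k>0$ for some $k\geq1$, and \emph{thin} otherwise. Countable sets are thin.

\begin{thm}\label{thm:main}
For a Borel set $W\subseteq(0,1)\times\L$, the following are equivalent:
\begin{enumerate}[(i)]
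\item Every weak preference satisfying $\IND(W)$ and IP is an expected utility preference.
\item Every weak preference satisfying $\IND(W)$ satisfies IND.
\item The affine hull of $C_W$ is $\R^n$, and $A_W$ is thick.
\end{enumerate}
Moreover, under (iii), $\IND(W)$ implies IND for every transitive relation on $\L$, complete or not.
\end{thm}

Only the two projections of $W$ matter, and not which weight is paired with which lottery. For instance, it suffices to require independence for mixtures with $x_0$ at the weights in a Cantor set of arbitrarily small positive dimension, and for even-chance mixtures with each of $x_1,\ldots,x_n$. None of these last $n$ requirements can be dropped. The following example shows why powers of $A_W$ appear in the criterion.

\begin{example}\label{ex:cantor}
For $i\in\{0,1\}$, let $I_i$ be the set of integers $m$ with $j!\leq m<(j+1)!$ for some $j\geq3$ of the same parity as $i$. Put
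\[
A_i:=\Big\{\tfrac12+\sum_{m\in I_i}\epsilon_m2^{-m}\;\Big|\;\epsilon_m\in\{0,1\}\Big\}.
\]
Both sets are compact and uncountable. For $j\geq 3$ of the opposite parity, $A_i^k$ is covered by $2^{k\cdot j!}$ cubes of side $2^{1-(j+1)!}$. Letting $j\to\infty$ shows that $A_i$ is thin. On the other hand, $A_0+A_1=[1,1+2^{-5}]$, so $\dimH(A_0\times A_1)\geq1$. Hence $A_0\cup A_1$ is thick, although it has dimension zero. Neither $\IND(A_0)$ nor $\IND(A_1)$ yields expected utility under IP, yet the two together are equivalent to IND.
\end{example}

The proof that (iii) implies (ii) has three parts. Doing and undoing nearly equal mixtures produces short translations that preserve the preference. Such translations can be rescaled by the elements of a thick set, and since every positive number is a sum of products of these elements (Lemma \ref{lem:sumproduct}), all translations preserve the preference. A second use of the same lemma then supplies the missing weights.

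For thin sets of weights the conclusion fails in a strong way. No finite or countable list of comparisons that agrees with a non-constant expected utility can take the place of IP.

\begin{proposition}\label{prop:counter}
Let $A\subseteq(0,1)$ be thin, $U\colon\L\to\R$ affine and non-constant, and $D\subseteq\L$ countable. There is a weak preference that satisfies $\IND(A)$ and IP, ranks $D$ according to $U$, and violates IND. It can be chosen to have either one of the following properties:
\begin{enumerate}[(a)]
\item It satisfies Solvability and the Archimedean axiom (see Section \ref{sec:relation}).
\item For all $p,q\in\L$, $U(p)>U(q)$ implies $p\succ q$.
\end{enumerate}
\end{proposition}

These preferences come from discontinuous additive functions, as in \citet{hamel1905}, and use the Axiom of Choice. For $A\neq\emptyset$ there are no Borel examples, by Proposition \ref{prop:closure} below. Measurability of the preference is thus an assumption that does work which IP cannot do.

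\section{Relation to other Continuity Axioms}\label{sec:relation}
From now on the common lottery is unrestricted, and $A\subseteq(0,1)$ is any non-empty set, measurable or not. I compare IP with three classical axioms.

\begin{axiom}[Mixture Continuity, MC]
For any $p,q,r\in\L$, the weights $\alpha\in[0,1]$ with $\alpha p+(1-\alpha)r\succeq q$ form a closed set, and so do those with $q\succeq\alpha p+(1-\alpha)r$.
\end{axiom}

\begin{axiom}[Solvability, Sol]
If $p\succeq q\succeq r$, then $\alpha p+(1-\alpha)r\sim q$ for some $\alpha\in[0,1]$.
\end{axiom}

\begin{axiom}[Archimedean, Arch]
If $p\succ q\succ r$, then $\alpha p+(1-\alpha)r\succ q\succ\beta p+(1-\beta)r$ for some $\alpha,\beta\in(0,1)$.
\end{axiom}

The comparison depends on whether first-order stochastic dominance is respected. Call $\succeq$ \emph{monotone} if $p\succ q$ whenever $p\neq q$ and $\sum_{i\geq j}p_i\geq\sum_{i\geq j}q_i$ for $j=1,\ldots,n$.

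A \emph{semifield} is a non-empty subset of $(0,\infty)$ closed under addition, multiplication and division. Every semifield contains the positive rationals. Let $S(A)$ be the smallest semifield containing $A$, and let
\[
B(A):=\{s-s'\mid s,s'\in S(A)\},
\]
which is a subring of $\R$ containing $\Q$ and $S(A)$. The semifield describes which weights come for free.

\begin{proposition}\label{prop:closure}
Let $A\subseteq(0,1)$ be non-empty and $\beta\in(0,1)$.
\begin{enumerate}[(a)]
\item $\IND(A)$ implies $\IND(\{\beta\})$ for all weak preferences if and only if $\beta\in S(A)$.
\item $\IND(A)$ implies IND for all weak preferences that are Borel subsets of $\L\times\L$.
\end{enumerate}
\end{proposition}

The absence of subtraction in (a) matters. Independence at $\alpha=2-\sqrt2$ does not imply independence at $1-\alpha=\sqrt2-1$, because the automorphism $\sqrt2\mapsto-\sqrt2$ of $\Q(\sqrt2)$ is positive on $S(\{\alpha\})$ and negative at $1-\alpha$.

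\begin{thm}\label{thm:table}
Let $A\subseteq(0,1)$ be non-empty. Each entry of the table is necessary and sufficient for $\IND(A)$ and the axiom in its row to imply expected utility within the class of preferences in its column.
\begin{center}
\upshape
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|cc}
 & all weak preferences & monotone weak preferences\\ \hline
MC & no condition & no condition\\
Sol & $B(A)=\R$ & no condition\\
Arch & $S(A)=(0,\infty)$ & no condition\\
IP & $S(A)=(0,\infty)$ & $B(A)=\R$
\end{tabular}
\end{center}
In the first column, $S(A)=(0,\infty)$ remains necessary when Arch and IP are imposed together. If $A$ is Borel, each of the conditions $S(A)=(0,\infty)$ and $B(A)=\R$ is equivalent to $A$ being thick.
\end{thm}

The first row reduces to the theorem of \citet{herstein1953} and is listed for comparison. Either algebraic condition forces $A$ to have the cardinality of the continuum. The last row and Proposition \ref{prop:closure}(a) show that, for $W=A\times\L$, statements (i) and (ii) of Theorem \ref{thm:main} are equivalent without any measurability assumption.

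Clearly $S(A)=(0,\infty)$ implies $B(A)=\R$. I close with a set, necessarily not Borel, for which the converse fails. For this set, $\IND(A)$ is strictly weaker than IND and yields expected utility under Sol, but not under IP and Arch combined. Valuations are used in a similar way to construct directed partial orders on fields by \citet{schwartz2011}.

\begin{example}\label{ex:valuation}
By Chevalley's extension theorem, a valuation on a field extends to any larger field \citep[Section 3.1]{engler2005}. Extend the order of vanishing at $\pi$ from the rational function field $\Q(\pi)$ to a valuation $\nu$ on $\R$. It is zero on $\Q\setminus\{0\}$, and its value group $\Gamma$ is non-trivial. Let $\mathfrak m:=\{x\mid\nu(x)>0\}$, where $\nu(0)=\infty$. The multiplicative group $(0,\infty)$ is a vector space over $\Q$ that $\nu$ maps onto $\Gamma$, and the kernel is a subspace. Let $M$ be a complement of the kernel, so that $\nu\colon M\to\Gamma$ is an isomorphism. Define
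\[
S:=(0,\infty)\cap\{g(c+\epsilon)\mid g\in M,\ c\in\Q,\ c>0,\ \epsilon\in\mathfrak m\}.
\]
This set is closed under products and inverses. It also contains the sum of any two of its elements $g(c+\epsilon)$ and $g'(c'+\epsilon')$. This is immediate if $g=g'$, and if $\nu(g)<\nu(g')$, it follows from $(g'/g)(c'+\epsilon')\in\mathfrak m$. So $S$ is a semifield. Each of its elements is an integer multiple of an element of $A:=S\cap(0,1)$, whence $S(A)=S$.

If $\sqrt2=g(c+\epsilon)$, then $\nu(g)=0$ and $g=1$, which gives the contradiction $2-c^2\in\mathfrak m\cap\Q=\{0\}$. Thus $S(A)\neq(0,\infty)$. Given $x\in\R$, choose $g\in M$ with $\nu(g)<\nu(x)$ and a positive integer $c$ with $gc+x>0$. Then $x=g(c+x/g)-gc$ is a difference of elements of $S$. Thus $B(A)=\R$.
\end{example}

\appendix
\section{Proofs}
\renewcommand{\thealemma}{\Alph{section}\arabic{alemma}}

The projection $A_W$ of a Borel set need not be Borel, but it is \emph{analytic}, that is, a continuous image of a Borel set. Analytic sets are Lebesgue measurable, and their class is closed under continuous images, finite products and finite intersections \citep{kechris1995}. I use four further standard facts.
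\begin{enumerate}
\item[(F1)] The dimension of a countable union is the supremum of the dimensions. Locally Lipschitz maps do not increase dimension.
\item[(F2)] For analytic sets, $\dimH(E\times F)\geq\dimH E+\dimH F$.
\item[(F3)] (Projection theorem.) If $F\subseteq\R^k$ is analytic and $\dimH F>1$, then $\{\langle b,x\rangle\mid x\in F\}$ has positive Lebesgue measure for almost every $b\in\R^k$.
\item[(F4)] (Steinhaus' theorem.) If $F\subseteq\R$ is measurable with positive measure, then $F+F$ contains an interval.
\end{enumerate}
Intervals are always non-degenerate. For (F2) and (F3), see \citet[Chapters 8 and 9]{mattila1995}. They pass from compact to analytic sets because an analytic set has compact subsets of dimension arbitrarily close to its own \citep{davies1952}.

I begin with the counterexamples, which give one direction of Theorem \ref{thm:main}.

\begin{alemma}\label{lem:thin}
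If $A\subseteq\R$ is thin and $Z\subseteq\R$ is countable, then the field $K=\Q(A\cup Z)$ is thin. In particular, $K\neq\R$.
\end{alemma}
\begin{proof}
Each point of $K^k$ is the value, at a point of some $A^m$ with $m\geq0$, of a $k$-tuple of rational functions with coefficients in the countable field $\Q(Z)$. There are countably many such tuples, and each is locally Lipschitz on the open set where its denominators do not vanish. By (F1), $\dimH K^k=0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Let $K$ be the field generated by $A$, the coefficients of $U$ and the coordinates of the lotteries in $D$. By Lemma \ref{lem:thin}, $K\neq\R$. Choose a $K$-linear map $\phi\colon\R\to K$ with $\phi(1)=1$. It is the identity on $K$. Its kernel is a non-zero vector space over $\Q$, so $\phi$ takes every value in $K$ on every interval.

(a) Let $\succeq$ be represented by $\phi\circ U$, which equals $U$ on $D$. Since $A\subseteq K$, $\IND(A)$ holds. The level set of $U$ through an interior lottery gives IP. If $U(p)\neq U(r)$, the open segment between $p$ and $r$ meets every indifference class. If $U(p)=U(r)$, then $p\sim r$. Sol and Arch follow. Finally, take vertices $p,q$ of $\L$ with $U(p)>U(q)$. Then $p\succ q$, but some point of the open segment between them is indifferent to $q$. This violates IND.

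(b) As $n\geq2$, there is a non-zero $v\in K^n$ along which $U$ is constant. Fix $i$ with $v_i\neq0$, and let $\psi(t):=t-\phi(t)$, a $K$-linear map with kernel $K$. Rank lotteries lexicographically by the pair $(U(p),\psi(p_i))$. Property (b) and $\IND(A)$ hold. Lotteries in $K^n$, which include those in $D$, are ranked by $U$ alone. Let $q$ be the barycenter of $\L$. The hyperplane $\{U=U(q)\}$ has an equation with coefficients in $K$, so its points in $K^n$ are dense in it. This gives IP. For a small rational $s>0$ we have $q+sv\sim q$, whereas $q+tsv\not\sim q$ for $t\in(0,1)\setminus K$. This violates IND.
\end{proof}

The other direction needs two lemmata. The first is the usual argument for extending a partial order. Let $S$ be a semifield, $B:=S-S$, and let $Y$ be a $B$-module; only $Y=\R$ and $Y=\R/B$ will occur. Call $Q\subseteq Y$ an \emph{$S$-cone} if $Q+Q\subseteq Q$, $sQ\subseteq Q$ for all $s\in S$, and $Q\cap-Q=\{0\}$. Since $S$ is closed under inverses, in fact $sQ=Q$. An $S$-cone is \emph{total} if $Q\cup-Q=Y$.

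\begin{alemma}\label{lem:cone}
Every $S$-cone is contained in a total one. If $t>0$ and $t\notin S$, there is a total $S$-cone $Q\subseteq\R$ that contains $1$ and $-t$. For this cone, both $Q\setminus\{0\}$ and $\R\setminus Q$ are dense in $\R$.
\end{alemma}
\begin{proof}
Put $S_0:=S\cup\{0\}$. By Zorn's lemma, a given $S$-cone lies in a maximal one, $Q$. Suppose $-v\notin Q$. The set $Q+S_0v$ is closed under addition and under multiplication by $S$. Let two of its elements satisfy $(y+sv)+(y'+s'v)=0$. If $s+s'>0$, then $-v=(y+y')/(s+s')\in Q$, which is excluded. So $s=s'=0$ and $y=y'=0$. Hence $Q+S_0v$ is an $S$-cone, and $v\in Q$ by maximality.

If $t>0$ and $t\notin S$, then $s-ts'=0$ with $s,s'\in S_0$ forces $s=s'=0$. Therefore $S_0-tS_0$ is an $S$-cone. A total extension $Q$ contains all positive rational multiples of $1$ and of $-t$. So $Q\setminus\{0\}$ is dense, and so is its negative, $\R\setminus Q$.
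\end{proof}

If $E$ itself has positive dimension, the next lemma also follows from the Fourier decay of multiplicative convolutions; see \citet{bourgain2010} and the proof of Corollary 1.12 in \citet{orponen2023}. I need it for all thick sets.

\begin{alemma}\label{lem:sumproduct}
Let $E\subseteq(0,1)$ be analytic and thick. Then every positive real number is a finite sum of finite products of elements of $E$.
\end{alemma}
\begin{proof}
By (F2), $\dimH E^k>1$ for some $k$. By (F3), there is a $b\in(0,\infty)^k$ such that the analytic set
\[
F_\sigma:=\sigma_1b_1E+\cdots+\sigma_kb_kE
\]
has positive measure for each of the finitely many sign vectors $\sigma\in\{-1,1\}^k$.

Suppose that $S(E)\neq(0,\infty)$. Lemma \ref{lem:cone} gives a total $S(E)$-cone $Q\subseteq\R$ that contains no interval. By totality, we can choose $\sigma$ with $\sigma_ib_i\in Q$ for all $i$. Then $F_\sigma+F_\sigma\subseteq Q$, contradicting (F4). Hence $S(E)=(0,\infty)$.

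Let $T$ be the set of non-empty finite sums of non-empty finite products of elements of $E$. The quotients of elements of $T$ form a semifield containing $E$, so they exhaust $(0,\infty)$. Passing to a common denominator, write $b_i=t_i/t$ with $t,t_1,\ldots,t_k\in T$. Then $T$ contains $t_1E+\cdots+t_kE=tF_{(1,\ldots,1)}$, which has positive measure. By (F4), $T$ contains an interval $(c,d)$. It then contains $(mc,md)$ for all integers $m\geq1$, and thus a half-line. Multiplying this half-line by the powers of an element of $E$ gives $T=(0,\infty)$.
\end{proof}

Now fix a relation $\succeq$ satisfying $\IND(W)$. Call an affine bijection $f$ of $\R^n$ \emph{neutral} if
\[
p\succeq q\iff f(p)\succeq f(q)\qquad\text{whenever }p,q,f(p),f(q)\in\L .
\]
Inverses of neutral maps are neutral. Compositions require care, since intermediate points may leave $\L$. Let $h_{\alpha,r}(p):=\alpha p+(1-\alpha)r$, and let $G$ consist of the identity and all finite compositions of maps $h_{\alpha,r}$ with $(\alpha,r)\in W$. Every $g\in G$ is neutral and maps $\L$ into $\L$. Let $V=-V$ be the set of vectors $\tau$ for which the translation $p\mapsto p+\tau$ is neutral. Three rules hold.
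\begin{enumerate}
\item[(N1)] \emph{If $f$ is neutral and $g,g'\in G$, then $\tilde f:=(g')^{-1}\circ f\circ g$ is neutral.} Indeed, if $p,\tilde f(p)\in\L$, then $g(p)$ and $f(g(p))=g'(\tilde f(p))$ lie in $\L$, and likewise for $q$. So the neutrality of $g$, $f$ and $g'$ can be applied in turn.
\item[(N2)] \emph{If $\tau\in V$ and $\alpha\in A_W$, then $\tau/\alpha\in V$.} This is (N1) with $g=g'=h_{\alpha,r}$.
\item[(N3)] \emph{If $s,t>0$ and $s\tau,t\tau\in V$, then $(s+t)\tau\in V$.} Here the intermediate points lie in $\L$ by convexity.
\end{enumerate}
By (N3), $V=\R^n$ as soon as $V$ contains a neighborhood of $0$. In that case, whether $p\succeq q$ depends only on $p-q$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
That (ii) implies (i) is the theorem of \citet{bauch2024} quoted in Section \ref{sec:framework}.

Assume (i). By Proposition \ref{prop:counter}, $A_W$ is thick, because $\IND(A_W)$ implies $\IND(W)$. Suppose $\aff C_W\neq\R^n$. Extend a maximal affinely independent subset of $C_W$, by adding vertices of $\L$, to $n$ affinely independent lotteries. They span a hyperplane $H\supseteq C_W$. For $r\in H$ we have $h_{\alpha,r}(p)\in H$ if and only if $p\in H$. So the preference represented by the indicator function of $H$ satisfies $\IND(W)$ and IP. It has exactly two indifference classes and is therefore not an expected utility preference. This contradiction proves (iii).

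It remains to assume (iii) and to derive IND for a transitive relation $\succeq$ satisfying $\IND(W)$.

\medskip\noindent
\emph{Step 1: Composing maps close to the identity.}
Choose $(\alpha_i,r^i)\in W$, $i=0,\ldots,n$, with $r^0,\ldots,r^n$ affinely independent, and put $h_i:=h_{\alpha_i,r^i}$. The map $g:=h_0\circ\cdots\circ h_n\in G$ has the form $g(p)=\lambda p+(1-\lambda)\bar r$, where $\lambda\in(0,1)$ and $\bar r$ is a convex combination of $r^0,\ldots,r^n$ with positive coefficients. Thus $\bar r$ is interior to $\L$, and so is every point of the compact set $g(\L)$. Fix $\eta>0$ such that all points at distance at most $\eta$ from $g(\L)$ belong to $\L$. This yields a fourth rule.
\begin{enumerate}
\item[(N4)] \emph{Let $f_1,\ldots,f_m$ be neutral maps, each moving every point of $\L$ by at most $\eta/m$. If $f_m\circ\cdots\circ f_1$ is the translation by $\tau$, then $\tau/\lambda\in V$.}
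\end{enumerate}
To see this, let $p$, $q$, $p+\tau/\lambda$ and $q+\tau/\lambda$ lie in $\L$. The successive images of $g(p)$ and $g(q)$ under $f_1,\ldots,f_m$ stay within $\eta$ of $g(\L)$, hence in $\L$. Using $g(p)+\tau=g(p+\tau/\lambda)$, we get
\[
p\succeq q\iff g(p)+\tau\succeq g(q)+\tau\iff p+\tau/\lambda\succeq q+\tau/\lambda .
\]

\medskip\noindent
\emph{Step 2: $V$ contains bases of $\R^n$ made of arbitrarily short vectors.}
Select one pair in $W$ for each weight in $A_W$. As $A_W$ is thick, the selected pairs form an uncountable set, which has a non-isolated point $(\alpha,r)$. So there are pairs $(\alpha',r')\in W$ with $\alpha'\neq\alpha$ arbitrarily close to $(\alpha,r)$. By (N1), the maps
\[
f:=h_{\alpha,r}^{-1}\circ h_{\alpha',r'}\qquad\text{and}\qquad f_i:=h_i^{-1}\circ f\circ h_i\quad(i=0,\ldots,n)
\]
are neutral. Their linear part is multiplication by $\rho:=\alpha'/\alpha\neq1$. Hence $f$ has a fixed point $z\in\R^n$, and $f_i$ has the fixed point $h_i^{-1}(z)$. It follows that $f_i\circ f^{-1}$ is the translation by
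\[
\tau_i:=(1-\rho)\big(h_i^{-1}(z)-z\big)=(1-\rho)\Big(\frac1{\alpha_i}-1\Big)(z-r^i).
\]
Whatever $z$ is, the vectors $z-r^i$ span $\R^n$, because their differences do. So $\tau_0,\ldots,\tau_n$ span $\R^n$. As $(\alpha',r')\to(\alpha,r)$, the maps $f^{-1}$ and $f_i$ tend to the identity uniformly on bounded sets. Therefore $\tau_i\to0$, and eventually (N4) with $m=2$ gives $\tau_i/\lambda\in V$ for all $i$.

\medskip\noindent
\emph{Step 3: $V$ contains the line through each of its sufficiently short vectors.}
By (F1), there is an $a\in(0,1)$ such that $A':=A_W\cap[a,1)$ is thick. The set
\[
E:=\Big\{\frac1\lambda\Big(\frac1\beta-\frac1{\beta'}\Big)\;\Big|\;\beta,\beta'\in A'\Big\}\cap(0,1)
\]
is analytic. It is also thick. Indeed, since $1/\beta$ is bounded on $A'$, there is a finite set $Z\subseteq A'$ such that every $\beta\in A'$ has a $\beta'\in Z$ with $|1/\beta-1/\beta'|<\lambda$. Then $\beta=\beta'$ or $1/\beta=1/\beta'\pm\lambda e$ for some $e\in E$. So the thick set $A'$ lies in the field generated by $E\cup Z\cup\{\lambda\}$, and Lemma \ref{lem:thin} shows that $E$ cannot be thin.

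Let $\tau\in V$ with $|\tau|\leq a\eta/2$, and let $e=(1/\beta-1/\beta')/\lambda\in E$. By (N2), the vectors $\tau/\beta$ and $-\tau/\beta'$ lie in $V$. Both have length at most $\eta/2$, so (N4) gives $e\tau\in V$. Since $|e\tau|\leq a\eta/2$, the argument can be repeated, and $c\tau\in V$ for every product $c$ of elements of $E$. By (N3) and Lemma \ref{lem:sumproduct}, $t\tau\in V$ for every $t>0$. By symmetry, $\R\tau\subseteq V$.

\medskip\noindent
\emph{Step 4: $V=\R^n$.}
By Steps 2 and 3, $V$ contains $n$ linearly independent lines. Every sufficiently short vector is a sum of $n$ vectors on these lines, each of length at most $\eta/n$. By (N4), $V$ contains a neighborhood of $0$, and hence $V=\R^n$.

\medskip\noindent
\emph{Step 5: Independence.}
For $v\in\L-\L$, write $v\succeq0$ if $p\succeq q$ for some, and hence all, $p,q\in\L$ with $p-q=v$. I claim that
\begin{equation}\label{eq:scaling}
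v\succeq0,\quad t>0,\quad tv\in\L-\L\qquad\Longrightarrow\qquad tv\succeq0 .
\end{equation}
By Lemma \ref{lem:sumproduct} for $A_W$, we have $t=c_1+\cdots+c_m$, where each $c_j$ is a product of elements of $A_W$. Repeated use of $\IND(W)$ gives $c_jv\succeq0$. Write $tv=p-q$ with $p,q\in\L$, and put $q^j:=q+(c_1+\cdots+c_j)v$ for $j=0,\ldots,m$. These points lie on the segment from $q$ to $p$ and satisfy $q^j\succeq q^{j-1}$. Transitivity gives $p\succeq q$, which proves \eqref{eq:scaling}. For $\alpha\in(0,1)$, apply \eqref{eq:scaling} to $v$ with $t=\alpha$ and to $\alpha v$ with $t=1/\alpha$. Then $v\succeq0$ if and only if $\alpha v\succeq0$, and this is IND.
\end{proof}

The results of Section \ref{sec:relation} rest on a description of $\succeq$ by its set of improving directions.

\begin{alemma}\label{lem:directions}
Let $A\neq\emptyset$, and let $\succeq$ be a weak preference satisfying $\IND(A)$. There is a set $P\subseteq\R^n$ such that $p\succeq q$ if and only if $p-q\in P$, and
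\[
P\cup-P=\R^n,\qquad P+P\subseteq P,\qquad sP=P\ \text{ for all }s\in S(A).
\]
Consequently, $N:=P\cap-P$ is a $B(A)$-module.
\end{alemma}
\begin{proof}
Fix $\alpha\in A$. For $r,r'\in\L$, the map $h_{\alpha,r'}^{-1}\circ h_{\alpha,r}$ is the translation by $(1-\alpha)(r-r')/\alpha$, and it is neutral by (N1). These vectors fill a neighborhood of $0$, so $V=\R^n$ and the notation $v\succeq0$ of Step 5 applies. For any $v\in\R^n$, the vector $\alpha^mv$ lies in $\L-\L$ for all large $m$, and the truth of $\alpha^mv\succeq0$ is the same for all $m\geq 0$ for which it does. Let $P$ be the set of those $v$ for which it is true. Then $P$ describes $\succeq$ as stated, $P\cup-P=\R^n$ by completeness, and $\beta P=P$ for $\beta\in A$ by $\IND(A)$. If $v,w\in P$, the lottery $q$ is interior and $m$ is large, then $q+\alpha^m(v+w)\succeq q+\alpha^mv\succeq q$. Hence $P+P\subseteq P$.

The set $\{s>0\mid sP=P\}$ is a multiplicative group containing $A$, so it suffices to show that it is closed under addition. Let $s,s'$ belong to it. If $v\in P$, then $(s+s')v\in P$. Conversely, suppose $(s+s')v\in P$ and $v\notin P$. Then $-v\in P$, so $sv=(s+s')v+s'(-v)\in P$ and $v\in P$, a contradiction.
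\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:closure}]
(a) If $\beta\in S(A)$, apply Lemma \ref{lem:directions}. Otherwise, take a total $S(A)$-cone $Q\subseteq\R$ containing $1$ and $-\beta$ from Lemma \ref{lem:cone}, and define
\begin{equation}\label{eq:first}
p\succeq q\iff p_1-q_1\in Q .
\end{equation}
This weak preference satisfies $\IND(A)$. If $p_1-q_1$ is a positive rational, then $p\succeq q$ but $\beta(p_1-q_1)\notin Q$. So $\IND(\{\beta\})$ fails.

(b) Take an interior lottery $q$ and a ball $\Omega$ around $0$ with $q+\Omega\subseteq\L$. Then $P\cap\Omega=\{v\in\Omega\mid q+v\succeq q\}$ is Borel, and so is $P=\bigcup_{m\geq1}m(P\cap\Omega)$. For $v\in P$, consider the Borel set $T:=\{t\in\R\mid tv\in P\}$. It contains $1$, is closed under addition and under multiplication by positive rationals, and satisfies $T\cup-T=\R$. By (F4) it contains an interval, and hence $(0,\infty)$ or $(-\infty,0)$. In the second case, adding positive integers gives $T=\R$. So $tP=P$ for all $t>0$, which gives IND.
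\end{proof}

\begin{alemma}\label{lem:halfspace}
In the setting of Lemma \ref{lem:directions}, assume that $\succeq$ is monotone or that $tP=P$ for all $t>0$. Then $\succeq$ is an expected utility preference if it satisfies Sol, or if it satisfies Arch, or if it satisfies IP and $B(A)=\R$.
\end{alemma}
\begin{proof}
If $P=\R^n$, a constant function represents $\succeq$. Otherwise $P$ is not dense. In the monotone case, this is because $P$ contains no short vector all of whose coordinates are negative. In the other case, it is because $P$ is a proper convex subset of $\R^n$. Since $P$ is closed under sums and positive rational multiples, its closure is a convex cone, and so lies in a half-space $\{v\mid\langle w,v\rangle\geq0\}$ with $w\neq0$. Thus $\langle w,p\rangle>\langle w,q\rangle$ implies $p\succ q$, and $N\subseteq w^\perp$. If $N=w^\perp$, then $\langle w,\cdot\rangle$ represents $\succeq$.

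If $B(A)=\R$, then $N$ is a linear subspace, and IP gives $\dim N\geq n-1$, so that $N=w^\perp$. For the other two axioms, suppose $v\in w^\perp\setminus N$. Replacing $v$ by a small positive or negative rational multiple, we may assume that $p:=q+v\succ q$ for an interior lottery $q$. Choose $r\in\L$ with $\langle w,r\rangle<\langle w,q\rangle$. Then $p\succ q\succ r$, and every mixture of $p$ and $r$ other than $p$ is strictly worse than $q$. This contradicts each of Sol and Arch.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:table}]
\emph{Sufficiency.} \citet{herstein1953} show that a weak preference has an expected utility representation if it satisfies MC and if $p\sim q$ implies $\frac12p+\frac12r\sim\frac12q+\frac12r$ for all $r$. Since $\frac12\in S(A)$, this gives the first row. Lemma \ref{lem:halfspace} gives the rest of the second column, as well as the entries for Arch and IP in the first.

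For the remaining entry, assume Sol and $B(A)=\R$, so that $N$ is a linear subspace. Suppose $v\in P$ and $tv\notin P$ for some $t>0$. Then $v\notin N$. After scaling $v$ by a small positive rational, $q+v\succ q\succ q+tv$ for an interior lottery $q$. By Sol, $sv\in N$ for some $s$ between $1$ and $t$, which gives the contradiction $v\in N$. Hence $tP=P$ for all $t>0$, and Lemma \ref{lem:halfspace} applies.

\medskip\noindent
\emph{Necessity of $S(A)=(0,\infty)$.} If this condition fails, some $\beta\in(0,1)$ lies outside $S(A)$. Consider the preference \eqref{eq:first}. It satisfies IP, since lotteries with equal first coordinates are indifferent. If $p_1\neq r_1$, then by the density statement in Lemma \ref{lem:cone}, the open segment between $p$ and $r$ contains lotteries strictly better and lotteries strictly worse than any given $q$. This implies Arch and rules out expected utility.

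\medskip\noindent
\emph{Necessity of $B(A)=\R$.} Suppose $B:=B(A)\neq\R$. Being a proper subgroup of $\R$, $B$ contains no interval. By Lemma \ref{lem:cone}, the $S(A)$-cone $\{0\}$ in $\R/B$ extends to a total one, $Q$. Define
\[
p\succeq' q\iff (p_1-q_1)+B\in Q .
\]
This weak preference satisfies $\IND(A)$, and $p\sim' q$ if and only if $p_1-q_1\in B$. In particular, it has more than one indifference class. As $\Q\subseteq B$, every segment whose endpoints have different first coordinates meets every indifference class. Endpoints with equal first coordinates are indifferent. So $\succeq'$ satisfies Sol and is not an expected utility preference.

For the second column, let $U(p):=\sum_{i=1}^n i\,p_i$. Put $p\succeq q$ if $U(p)>U(q)$, or if $U(p)=U(q)$ and $p\succeq'q$. This is a monotone weak preference satisfying $\IND(A)$. Let $q$ be the barycenter of $\L$. All lotteries with rational coordinates in the hyperplane $\{U=U(q)\}$ are indifferent, so IP holds. For $v:=(2,-1,0,\ldots,0)$ and small $t>0$, we have $q+tv\sim q$ if and only if $t\in B$. This holds for all small rational $t$ but on no interval, so $\succeq$ is not an expected utility preference.

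\medskip\noindent
\emph{Borel sets.} If $A$ is Borel and thick, then $S(A)=(0,\infty)$ by Lemma \ref{lem:sumproduct}, and hence $B(A)=\R$. If $B(A)=\R$, then $A$ generates $\R$ as a field and is thick by Lemma \ref{lem:thin}.
\end{proof}

\end{document}
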